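# The Best Unary Upper Bound on the Triplet Loss: Sharp Two-Class Rates for Binary and Real-Valued Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unary upper bound replaces the triplet loss by a sum of terms, each depending on one code and its label. Zhang, Li and Zhang derived such a bound for deep hashing, found it loose, and sought a tighter one. We determine how tight such a bound can be on balanced single-label data. The bound may have any form, use any number of centers, and be fitted to the given codes, but it must remain valid when the codes change. For $r$-bit codes that misrank a fraction $\varepsilon$ of the triplets, the best unary bound on this fraction is $O(\min\{1,(2^r\varepsilon)^{1/3}\})$. For codes of diameter at most one in $\mathbb R^r$, with $r\ge4$, margin at most $1/2$ and hinge triplet loss $\varepsilon\le1$, it is $O(\varepsilon^{1/r})$. Both estimates hold for any number of classes, and two-class examples match them up to absolute constants. In particular, there are 48-bit codes with triplet loss $2^{-48}$ on which every unary bound is at least $1/4$. The binary estimate rests on a Kraft-type inequality for Hamming balls of unequal radii.

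## I. Introduction

Supervised hashing seeks short codes that place each instance nearer to its own class than to the others. The triplet loss measures this directly, but it has cubically many terms. Many methods therefore train with a *unary* loss, which has one term per instance.

Zhang, Li and Zhang [1] justified this practice with their Unary Upper Bound. They assign a center $\mathbf c_s$ to each class $s$ and show, for balanced classes, that the mean triplet loss is at most

$$\frac1n\sum_{i=1}^n\big[l_c(\mathbf h_i,y_i)+2|\mathbf h_i-\mathbf c_{y_i}|\big].\tag{1}$$

Here $\mathbf h_i$ is the code of instance $i$, $y_i$ is its label, and $l_c\ge0$ is a classification loss. Finding Eq. (1) too loose, they replace the coefficient 2 by a small $\lambda$, supported by a simulation with two Gaussian clusters.

Eq. (1) is positive whenever some class contains two distinct codes, even if the triplet loss is zero. This might be a defect of the triangle inequality, or of having only one center per class. We ask how much of the gap remains when *every* unary loss is allowed.

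### A. Our Proposal

We compare the mean triplet loss $T$ of a set of codes with the smallest value $U$ that a unary upper bound can take on them. Our contributions are the following.

1. For binary codes, and $T$ the fraction of misranked triplets, we prove $U\le(6\cdot2^rT)^{1/3}$. Together with $U\le1$, this is optimal up to an absolute constant for two classes, at every error level. We also treat margins and the hinge loss.
2. For real-valued codes of diameter at most one, with $r\ge4$ and hinge margin at most $1/2$, we prove $U\le1080\,T^{1/r}$. For two classes and $T\le 1$, this is optimal up to a constant independent of $r$.
3. We prove that binary Hamming balls of radii $R_i\le r$, each containing a point that lies in none of the others, satisfy $\sum_i2^{R_i}\le2^r$.

Our lower bounds apply to unary losses of unlimited complexity. Our upper bounds may use one weighted center per instance, so they describe what is possible and do not give a linear-time training method.

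Section II reviews earlier work. Section III defines the best unary bound, Sections IV and V treat binary and real-valued codes, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

*1) Unary and proxy losses:* Movshovitz-Attias et al. [2] bound triplet losses by proxy losses, with an error governed by the distance from the data to the proxies. Do et al. [3] give a centroid bound for the linear triplet loss. Its gap vanishes as the classes shrink to equidistant centroids. The bound of [1] was extended to cross-modal hashing in [4]. Several centers per class are used in [5], and cross-entropy is related to pairwise losses in [6]. These works analyze particular losses. We know of no earlier result that determines the best unary bound in terms of the triplet loss itself.

*2) Optimal transport:* Couplings have been used to select hard negatives [7] and to define objectives on triplets [8]. Here a three-marginal transport problem appears as the dual of the search for a unary bound. That step uses only linear programming duality and the classical averaging argument for affine majorants. The main work is to compare the worst coupling with the independent one.

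*3) Hamming balls and caps:* Alon, Jin and Sudakov [9] determined the Helly number of Hamming balls of a common radius. After taking complements, their theorem gives the equal-radius case of our Lemma 1. Our proof adapts the disjoint events and the largest-coordinate tie-break of their Theorem 3.1. The count of caps at scale $\sqrt\delta$ behind our Euclidean result is familiar from the approximation of convex bodies [10].

## III. The Best Unary Upper Bound

### A. Revisiting the Triplet Loss

The code space $\Omega$ is either $\{0,1\}^r$ with Hamming distance or $\mathbb R^r$ with Euclidean distance. There are $C\ge2$ classes, each with an even number $N$ of instances, and codes may repeat. A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_C)$, where $\mu_s$ is the empirical distribution of the codes of class $s$.

For an anchor $x$, a positive $x^+$ and a negative $x^-$, write

$$a=|x-x^+|,\qquad b=|x-x^-|,\qquad G(x,x^+,x^-)=g(a,b).$$

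We consider two losses with margin $m\ge0$:

$$g_{\rm hinge}(a,b)=[m+a-b]_+,\qquad g_{\rm err}(a,b)=\min\{1,[m+a-b]_+\}.$$

Both belong to the class of monotone Lipschitz losses in [1]. For binary codes we take $m$ to be an integer, so $g_{\rm err}$ is the indicator of a margin violation. It counts strictly misranked triplets when $m=0$, and also counts ties when $m=1$. The binary results quoted in the abstract and introduction use $m=1$.

The mean triplet loss is

$$T(\mu)=\frac1{C(C-1)}\sum_{s\ne t}T_{st},\qquad T_{st}=\mathbb E_{\mu_s\otimes\mu_s\otimes\mu_t}G.$$

As in the derivation in [1], the anchor and the positive may be the same instance.

### B. Unary Upper Bounds

For a function $\ell:\Omega\times\{1,\dots,C\}\to\mathbb R$, put

$$\ell(\mu)=\frac1C\sum_s\mathbb E_{h\sim\mu_s}\ell(h,s).$$

We call $\ell$ a *unary upper bound* if $T(\nu)\le\ell(\nu)$ for every configuration $\nu$ with the given $C$ and $N$. Eq. (1) is an example for every choice of centers. Define

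$$U(\mu)=\inf\{\ell(\mu):\ell\text{ is a unary upper bound}\}.$$

Thus $\ell$ may be chosen with full knowledge of $\mu$.

Suppose that $\nu$ is a random configuration of the same size with $\mathbb E\nu_s=\mu_s$ for every $s$. Then $\ell(\mu)=\mathbb E\,\ell(\nu)$ for every $\ell$, and hence

$$U(\mu)\ge\mathbb E\,T(\nu).\tag{2}$$

### C. Relation to the Worst Coupling

Let $W_{st}$ be the maximum of $\mathbb E_\pi G$ over all distributions $\pi$ on triplets with marginals $\mu_s,\mu_s,\mu_t$. Let $W(\mu)$ be its average over $s\neq t$. This is the loss of the hardest triplet selection that uses all instances equally often.

**Proposition 1.** *For both code spaces and both losses,*

$$\frac{W(\mu)}{8C}\le U(\mu)\le W(\mu)\le N^2\,T(\mu).$$

The proof is in Appendix B-A. For fixed $C$, the best unary bound therefore measures the hardest balanced selection of triplets, up to a constant factor.

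To compare it with the mean loss, we study

$$\Phi(\varepsilon)=\sup\{U(\mu):C=2,\ T(\mu)\le\varepsilon\},$$

where $N$ ranges over all even numbers. For real-valued codes, the supremum is restricted to configurations of diameter at most one.

## IV. Binary Hashcodes

Throughout this section, $k=r-m+1\ge4$.

### A. A Hard Example

Let $D=\lfloor k/2\rfloor$. Choose tags $c_1,c_2\in\{0,1\}^{r-D}$ at distance $D+m-1$, which is possible because $2D\le k$. For a distribution $\theta$ on $\{0,1\}^D$, let class $s$ consist of the codes $(v,c_s)$ with $v\sim\theta$. Call this configuration $\mu^\theta$.

A triplet with first blocks $v,v^+,v^-$ has

$$m+a-b=1-(D-|v-v^+|)-|v-v^-|.$$

Both losses equal one if $v^+$ is the complement $\bar v$ and $v^-=v$, and they vanish otherwise. Hence

$$T(\mu^\theta)=\sum_v\theta(v)^2\,\theta(\bar v).\tag{3}$$

For $\theta_v$ uniform on $\{v,\bar v\}$, this equals $1/4$. The uniform distribution $\theta$ on $\{0,1\}^D$ is the average of the $\theta_v$. With $N=2^D$, Eqs. (2) and (3) give

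$$T(\mu^\theta)=4^{-D}=N^{-2},\qquad U(\mu^\theta)\ge\tfrac14.\tag{4}$$

For $r=48$ and $m=1$, the triplet loss is $2^{-48}$. The example also shows that the factor $N^2$ in Proposition 1 is optimal up to a factor of four.

The averaging identity holds for every unary loss, whether or not it is an upper bound. So every unary loss scores some configuration with triplet loss $1/4$ at least as well as this configuration with triplet loss $4^{-D}$.

### B. The Sharp Rate

The next result shows that this example has the worst possible order.

**Proposition 2.** *Let $g=g_{\rm err}$, with an integer margin $0\le m\le r-3$. Every binary configuration, with any number of classes, satisfies*

$$U(\mu)\le\min\{1,(6\cdot2^kT(\mu))^{1/3}\}.$$

*For two classes and every $\varepsilon>0$,*

$$\tfrac18\min\{1,(2^k\varepsilon)^{1/3}\}\le\Phi(\varepsilon)\le2\min\{1,(2^k\varepsilon)^{1/3}\}.$$

The key step is the following inequality. We write $B(x,R)$ for a closed ball.

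**Lemma 1.** *Let $B(x_i,R_i)\subseteq\{0,1\}^r$ be balls with integer radii $0\le R_i\le r$. If each ball contains a point lying in no other ball of the family, then*

$$\sum_i2^{R_i}\le2^r.$$

Allowing unequal radii is what makes the constants in Proposition 2 independent of $r$. Both proofs are in Appendix B-B.

A single triplet can have hinge loss as large as $r+m$. Nevertheless, the hinge loss obeys the same law, with no additional factor of $r$.

**Proposition 3.** *Let $g=g_{\rm hinge}$, with an integer margin $0\le m\le r/2$ and $k\ge4$. There is an absolute constant $K$ such that every binary configuration satisfies*

$$U(\mu)\le K\,(2^kT(\mu))^{1/3}.$$

*For two classes and $0<\varepsilon\le2^{-k}$, we also have $\Phi(\varepsilon)\ge\frac18(2^k\varepsilon)^{1/3}$.*

The proof is in Appendix B-C.

### C. Multiclass Extension

The gap persists with more classes. We give two constructions, both with $m=1$.

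First, let $D$ be a power of two and $r=3D$. The Hadamard code provides $2D$ tags of length $2D$ at mutual distance $D$. With these tags, Eq. (4) holds for every $C\le2D$. For example, ten classes of 256 instances with 24-bit codes can have $T=2^{-16}$ and $U\ge1/4$.

Second, the base 2 in the factor $2^k$ cannot be lowered for any fixed $C\ge3$. Let $r=2D+1$, with $D$ even and $M=\binom D{D/2}\ge C-2$. Classes 1 and 2 are uniform on the codes $(v,0^D,0)$ and $(v,1^D,0)$, respectively, where $v$ has weight $D/2$. Each remaining class sits at its own point $(0^D,v_s,1)$, where $v_s$ has weight $D/2$.

These extra points are at distance $D+1$ from every code of the first two classes, so they occur in no violated triplet. Eqs. (2) and (3) now give

$$T=\frac{2}{C(C-1)M^2}\le r2^{-r},\qquad U\ge\frac1{2C(C-1)},$$

where we used $M\ge2^D/\sqrt{2D}$.

## V. Relaxation to Real-Valued Codes

### A. The Sharp Rate

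In [1], training uses real-valued codes and Euclidean distance. In this setting the dimension enters the exponent.

**Proposition 4.** *Let $r\ge4$ and $g=g_{\rm hinge}$, with $0\le m\le1/2$. Every configuration of diameter at most one in $\mathbb R^r$, with any number of classes, satisfies*

$$U(\mu)\le1080\,T(\mu)^{1/r}.$$

*For two classes and $0<\varepsilon\le1$,*

$$2^{-18}\varepsilon^{1/r}\le\Phi(\varepsilon)\le1080\,\varepsilon^{1/r}.$$

The proof is in Appendix B-D. We have not optimized the constants. Other diameters follow by scaling the codes and the margin together.

### B. Gaussian Clusters

A gap also appears in the Gaussian model used in [1]. Take two classes with distributions $\mathcal N(\mathbf c_s,I_r)$, where $|\mathbf c_1-\mathbf c_2|=\sqrt r$, and use the hinge loss with $m=1$. For distinct instances, $a$ concentrates around $\sqrt{2r}$ and $b$ around $\sqrt{3r}$. By Gaussian concentration, the expected triplet loss is $e^{-\Omega(r)}$.

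Now fix an integrable unary upper bound $\ell$ before drawing the sample. It may depend on the two distributions. Let $Z\sim\mathcal N(0,I_r)$, and let $\nu_s$ be uniform on $\{\mathbf c_s+Z,\mathbf c_s-Z\}$. A quarter of the triplets of $\nu$ have $a=2|Z|$ and $b=\sqrt r$. The expected value of $\ell$ on Gaussian data is therefore

$$\mathbb E\,\ell(\nu)\ge\tfrac14\,\mathbb E\big[1+2|Z|-\sqrt r\big]_+=\big(\tfrac14+o(1)\big)\sqrt r.$$

## VI. Conclusion and Future Work

We have determined the worst-case size of the best unary upper bound for two balanced classes, up to absolute constants. It is $\min\{1,(2^r\varepsilon)^{1/3}\}$ for the ranking error of binary codes. It is $\varepsilon^{1/r}$ for the hinge loss of real-valued codes under the normalization of Proposition 4. Thus Eq. (1) can be replaced by bounds that vanish with the triplet loss, but no choice of centers, coefficients or classification loss can improve these rates.

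These are worst-case statements, and they do not conflict with the retrieval results of [1]. The exact dependence on the number of classes and the corresponding rates for multilabel data remain open.

## References

[1] S. Zhang, J. Li, and B. Zhang, "Semantic cluster unary loss for efficient deep hashing," *IEEE Trans. Image Process.*, 2019. arXiv:1805.08705.

[2] Y. Movshovitz-Attias, A. Toshev, T. K. Leung, S. Ioffe, and S. Singh, "No fuss distance metric learning using proxies," *ICCV*, 2017.

[3] T.-T. Do, T. Tran, I. Reid, V. Kumar, T. Hoang, and G. Carneiro, "A theoretically sound upper bound on the triplet loss for improving the efficiency of deep distance metric learning," *CVPR*, 2019.

[4] S. Zhang, J. Li, and B. Zhang, "Joint cluster unary loss for efficient cross-modal hashing," arXiv:1902.00644, 2019.

[5] Q. Qian et al., "SoftTriple loss: Deep metric learning without triplet sampling," *ICCV*, 2019.

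[6] M. Boudiaf et al., "A unifying mutual information view of metric learning: Cross-entropy vs. pairwise losses," *ECCV*, 2020.

[7] R. Jiang, P. Ishwar, and S. Aeron, "Hard negative sampling via regularized optimal transport for contrastive representation learning," arXiv:2111.03169, 2021.

[8] N.-H. Nguyen, T. Nguyen, P. Ishwar, and S. Aeron, "Multi-marginal inverse optimal transport for contrastive learning via explicit anchor-positive-negative coupling," arXiv:2609.33741, 2026.

[9] N. Alon, Z. Jin, and B. Sudakov, "The Helly number of Hamming balls and related problems," arXiv:2405.10275, 2024.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[11] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

## Appendix A: Notations and Two Lemmas

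For the upper bounds in Propositions 2–4, fix classes $s\ne t$ and a coupling $\pi$ attaining $W_{st}$. We consider only triplets $\tau=(x,x^+,x^-)$ in its support. It suffices to bound $W_{st}$ by the stated function of $T_{st}$. That function is concave in each case, so Jensen's inequality and $U\le W$ finish the proof.

**Lemma 2.** *Let $A$ be a set of triplets with $\pi(A)=w$, and let $\eta,\gamma>0$. Suppose that each $\tau\in A$ is assigned sets $P_\tau,Q_\tau\subseteq\Omega$ and numbers $\alpha_\tau,\beta_\tau>0$ with $\alpha_\tau\beta_\tau\ge\gamma$, such that:*

*(i) $G(x,h,h')\ge\eta$ for all $h\in P_\tau$ and $h'\in Q_\tau$, where $x$ is the anchor of $\tau$;*

*(ii) for every $0<u<1$,*

$$\pi\{\tau\in A:\mu_s(P_\tau)<u\alpha_\tau\}\le u,\qquad\pi\{\tau\in A:\mu_t(Q_\tau)<u\beta_\tau\}\le u.$$

*Then $T_{st}\ge\eta\gamma w^3/6$.*

*Proof.* Put $p=\mu_s(P_\tau)/\alpha_\tau$ and $q=\mu_t(Q_\tau)/\beta_\tau$. The anchor has distribution $\mu_s$ under $\pi$, so (i) gives $T_{st}\ge\eta\gamma\,\mathbb E_\pi[\mathbf 1_Apq]$. By (ii),

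$$\mathbb E_\pi[\mathbf 1_Apq]=\int_0^\infty\!\!\int_0^\infty\pi(A,\ p\ge u,\ q\ge u')\,du\,du'\ge\int_0^\infty\!\!\int_0^\infty[w-u-u']_+\,du\,du'=\frac{w^3}6.\qquad\blacksquare$$

The next lemma gives a way to verify (ii). Let $f_z:\Omega\to\mathbb R$ be a family of functions indexed by a random parameter $z$. Call $z$ a *witness* for a point $h$ and a set $S$ if

$$\{h':f_z(h')\ge f_z(h)\}\subseteq S.$$

**Lemma 3.** *Let $\xi$ be a finitely supported distribution, and let $\alpha,u>0$. Suppose that each point $h$ of a set $E$ has a set $S_h$ with $\xi(S_h)<u\alpha$, such that $z$ is a witness for $(h,S_h)$ with probability at least $\alpha$. Then $\xi(E)\le u$.*

*Proof.* Let $E_z$ consist of the support points $h$ with $\xi\{f_z\ge f_z(h)\}<u\alpha$. If $E_z$ is nonempty, its point with the least value of $f_z$ shows that $\xi(E_z)<u\alpha$. Each support point in $E$ belongs to $E_z$ with probability at least $\alpha$. Hence $\alpha\,\xi(E)\le\mathbb E\,\xi(E_z)\le u\alpha$. $\blacksquare$

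## Appendix B: Derivation of the Bounds

### A. The Worst Coupling (Proof of Proposition 1)

Linear programming duality gives functions $\varphi_{st},\psi_{st}$ on the support of $\mu_s$, and $\chi_{st}$ on the support of $\mu_t$, whose means sum to $W_{st}$ and which satisfy

$$\varphi_{st}(x)+\psi_{st}(x^+)+\chi_{st}(x^-)\ge G(x,x^+,x^-).\tag{5}$$

Extend them to $\Omega$ by

$$\hat\varphi_{st}(h)=\min_c[\varphi_{st}(c)+2|h-c|],\quad\hat\psi_{st}(h)=\min_c[\psi_{st}(c)+|h-c|],\quad\hat\chi_{st}(h)=\min_c[\chi_{st}(c)+|h-c|],$$

where $c$ ranges over the relevant support. The function $G$ has Lipschitz constants $2,1,1$ in its three arguments, so the extensions satisfy Eq. (5) on all of $\Omega^3$. Consequently

$$\ell(h,s)=\frac1{C-1}\sum_{t\ne s}\big[\hat\varphi_{st}(h)+\hat\psi_{st}(h)+\hat\chi_{ts}(h)\big]$$

is a unary upper bound. On the supports, the extensions do not exceed the original functions. Hence $U(\mu)\le\ell(\mu)\le W(\mu)$.

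For the lower bound, choose $\lfloor C/2\rfloor$ disjoint ordered pairs of classes uniformly at random. For each chosen pair $(s,t)$, draw $(x,x^+,x^-)$ from an optimal coupling. Put half of class $s$ at $x$, the other half at $x^+$, and all of class $t$ at $x^-$. Leave any unpaired class unchanged.

The resulting configuration $\nu$ has mean $\mu$, and $T_{st}(\nu)\ge G(x,x^+,x^-)/4$ for each chosen pair. By Eq. (2),

$$U(\mu)\ge\frac{\lfloor C/2\rfloor}{4C(C-1)}W(\mu)\ge\frac{W(\mu)}{8C}.$$

Finally, every support point has mass at least $1/N$. On the supports, any coupling therefore satisfies

$$\pi(x,x^+,x^-)\le\mu_s(x)\le N^2\mu_s(x)\mu_s(x^+)\mu_t(x^-).$$

This gives $W\le N^2T$. $\blacksquare$

### B. Binary Error Loss (Proofs of Lemma 1 and Proposition 2)

*Proof of Lemma 1.* If some radius equals $r$, the family has only one ball. Assume that all radii are smaller, and let $p_i$ be a point lying only in the $i$-th ball.

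Identify words with subsets of $\{1,\dots,r\}$. Assign each word $z$ to its nearest point $p_i$, breaking ties as follows. Between two equally distant points $p$ and $p'$, consider the largest coordinate on which the difference sets $z\triangle p$ and $z\triangle p'$ disagree. Prefer the point whose difference set contains it. For each $z$ this is a total order, and the rule is invariant under translation.

It suffices to show that at least $2^{R_i}$ words are assigned to $p_i$. Translate so that $x_i=\emptyset$, and write $p=p_i$, $R=R_i$ and $d=|p|\le R$. Every other point $p'=p_j$ has $|p'|\ge R+1$.

Let $F$ consist of the $R+1-d$ largest coordinates outside $p$, and let $f=\max F$. Consider the words $z=I\cup J$, where $I\subseteq p$, $J\subseteq F$, and

$$|J|<|F|/2\qquad\text{or}\qquad\big(|J|=|F|/2\text{ and }f\in J\big).$$

Exactly one of $J$ and $F\setminus J$ qualifies, so there are $2^d2^{R-d}=2^R$ such words. They satisfy

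$$|z\triangle p'|-|z\triangle p|\ge(R+1-|I|-|J|)-(d-|I|+|J|)=|F|-2|J|\ge0.$$

A tie requires $f\in J$ and $z\subseteq p'$. In that case $f$ belongs to $z\triangle p$ but not to $z\triangle p'$. Any larger coordinate in $z\triangle p'=p'\setminus z$ lies in $p\setminus z$, and therefore in $z\triangle p$. Thus $p$ wins the tie. $\blacksquare$

Lemma 1 has the following consequence. For any distribution $\xi$ on the cube and any $u>0$,

$$\xi\Big(\bigcup\big\{B(c,R):R\in\{0,\dots,r\},\ \xi(B(c,R))<u2^{R-r}\big\}\Big)\le u.\tag{6}$$

Indeed, a minimal subfamily with the same union satisfies the hypothesis of Lemma 1. Its masses therefore sum to at most $u$.

*Upper bound in Proposition 2.* Let $A$ be the set of violated triplets, those with $b\le a+m-1$. Then $\pi(A)=W_{st}$. For $\tau\in A$, put $j=\min\{a,k\}$ and

$$P_\tau=B(\bar x,r-j),\quad Q_\tau=B(x,j+m-1),\quad\alpha_\tau=2^{-j},\quad\beta_\tau=2^{j-k}.$$

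Both radii lie between $0$ and $r$. Since $P_\tau=\{h:|x-h|\ge j\}$, condition (i) of Lemma 2 holds with $\eta=1$.

We have $x^+\in P_\tau$. We also have $x^-\in Q_\tau$, by the violation if $j=a$, and because $Q_\tau=\Omega$ if $j=k$. Under $\pi$, the points $x^+$ and $x^-$ have distributions $\mu_s$ and $\mu_t$. Eq. (6) therefore gives condition (ii). Lemma 2 with $\gamma=2^{-k}$ yields

$$W_{st}^3\le6\cdot2^kT_{st}.\tag{7}$$

The bound $W_{st}\le1$ is immediate.

*Lower bound in Proposition 2.* In Section IV-A, let $\theta$ put mass $1-w$ on $0^D$ and spread mass $w$ uniformly over $\{0,1\}^D\setminus\{0^D,1^D\}$. For rational $w\in(0,1]$, this gives a configuration for a suitable even $N$. Since $D\ge2$, Eq. (3) gives

$$T(\mu^\theta)=\frac{w^3}{(2^D-2)^2}\le8w^32^{-k}.$$

The distribution $\theta$ is a mixture of a point mass and the distributions $\theta_v$, and the latter have total weight $w$. Hence $U(\mu^\theta)\ge w/4$ by Eq. (2). Now let $w$ increase to $\min\{1,\frac12(2^k\varepsilon)^{1/3}\}$. $\blacksquare$

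### C. Binary Hinge Loss (Proof of Proposition 3)

The two losses agree on the preceding example, which proves the lower bound.

For the upper bound, note that $g_{\rm err}\le g_{\rm hinge}$. By Eq. (7), triplets with $G\le24$ contribute at most $24(6\cdot2^kT_{st})^{1/3}$ to $W_{st}$.

For a triplet with $G\ge25$, put $d_+=|\bar x-x^+|=r-a$ and $d_-=b$. Then $d_++d_-\le r+m-25$, so we can choose integers $R_+,R_-$ with

$$d_\pm+12\le R_\pm\le r+12,\qquad R_++R_-=r+m-1.$$

Set $P_\tau=B(\bar x,R_+)$ and $Q_\tau=B(x,R_-)$. Condition (i) of Lemma 2 holds with $\eta=1$. Group these triplets by the value of $R_-$. There are at most $r+1$ groups.

Take $z$ uniform on the cube and $f_z(h)=-|z-h|$. Suppose that $|c-h|=d$ and $d+12\le R\le r+12$. Then $z$ is a witness for $(h,B(c,R))$ whenever $|c-z|+|z-h|\le R$. This inequality says that $z$ differs from $c$ in at most $(R-d)/2$ of the $r-d$ coordinates on which $c$ and $h$ agree.

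Split those coordinates into blocks of sizes $r-R+12$ and $R-12-d$. It suffices to have at most six differences in the first block, and differences in at most half of the second. The witness probability is therefore at least

$$\omega(R)=2^{R-r-13}\sum_{i=0}^6\binom{r-R+12}{i}.$$

Within each group, Lemma 3 gives condition (ii) with $\alpha_\tau=\omega(R_+)$ and $\beta_\tau=\omega(R_-)$. The numbers $r-R_+$ and $r-R_-$ sum to $k$, so one of them is at least $k/2$. Hence

$$\omega(R_+)\,\omega(R_-)\ge2^{-k-26}(k/12)^6.$$

By Lemma 2, each group has mass at most $K'k^{-2}(2^kT_{st})^{1/3}$, where $K'$ is an absolute constant. Each triplet has loss at most $r+m$, and $(r+1)(r+m)\le6k^2$ because $m\le r/2$. Summing over the groups completes the proof. $\blacksquare$

### D. Euclidean Hinge Loss (Proof of Proposition 4)

*Upper bound.* For $x$ in the support of $\mu_s$, let $\rho(x)$ be the least radius with $\mu_s(B(x,\rho(x)))>1/2$. Then $\rho(x)\le1$ and $\mu_s\{h:|x-h|\ge\rho(x)\}\ge1/2$. Let $o$ minimize $\rho$ on the support. Two balls of mass greater than $1/2$ intersect, so $|x-o|\le2\rho(x)$.

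Fix $0<\delta\le3/2$. Put $\eta=\delta/3$ and $A=\{\tau:G\ge\delta\}$. For $\tau\in A$, define

$$a^*=\max\{a,\rho(x)\},\qquad\sigma=a^*+m-2\eta,$$

$$P_\tau=\{h:|x-h|\ge a^*-\eta\},\qquad Q_\tau=B(x,\sigma).$$

Condition (i) of Lemma 2 holds. Since $G\ge3\eta$, we have $b\le\sigma-\eta$. It follows that $\eta\le\sigma\le2$ and $\rho(x)\le\sigma+2\eta\le3\sigma$. In particular, $|x-o|\le6\sigma$. We verify the two parts of condition (ii) separately.

*Positives.* Put $\alpha=\frac12(\eta/2)^{(r-1)/2}$. If $a\le\rho(x)$, then $\mu_s(P_\tau)\ge1/2>\alpha$, so the triplet is not counted in (ii).

Otherwise $a^*=a>0$. Take $z$ uniform on the unit sphere and $f_z(h)=\langle z,h\rangle$. If $z$ is within distance $\sqrt{2\eta}$ of $(x^+-x)/a$, then

$$\langle z,x^+-x\rangle\ge a(1-\eta)\ge a-\eta,$$

so $z$ is a witness for $(x^+,P_\tau)$. A cap of Euclidean radius $\zeta\le2$ on the unit sphere of $\mathbb R^r$ has normalized measure at least $\frac12(\zeta/2)^{r-1}$ [11, Lemma 2.3]. The witness probability is thus at least $\alpha$, and Lemma 3 applies.

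*Negatives.* Choose an integer $j\ge0$ with probability $2^{-j-1}$, and then choose $z$ uniformly from $B(o,14\cdot2^{-j})$. Let $f_z(h)=-|z-h|$. Every point of the ellipsoid

$$\{z:|z-x|+|z-x^-|\le\sigma\}$$

is a witness for $(x^-,Q_\tau)$. One semiaxis is $\sigma/2$, and the others equal $\frac12\sqrt{\sigma^2-b^2}\ge\frac12\sqrt{\sigma\eta}$. The ellipsoid lies in $B(o,7\sigma)$. Using the index $j$ with $2^{-j}<\sigma\le2^{1-j}$, we see that the witness probability is at least

$$2^{-j-1}\,\frac{\sigma^{(r+1)/2}\eta^{(r-1)/2}}{(28\cdot2^{-j})^r}\ge\tfrac12\,2^{j(r-3)/2}\,28^{-r}\eta^{(r-1)/2}.$$

Lemma 3 therefore applies with $\beta=\frac12\,28^{-r}\eta^{(r-1)/2}$.

*Combining the estimates.* We have $\alpha\beta\ge\frac14\,40^{-r}\eta^{r-1}$. With $w(\delta)=\pi\{G\ge\delta\}$, Lemma 2 gives

$$T_{st}\ge\frac{w(\delta)^3}{24}\Big(\frac\delta{120}\Big)^r\ge w(\delta)^3\Big(\frac\delta{270}\Big)^r,$$

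where the last step uses $r\ge4$. For $\delta>3/2$ we have $w(\delta)=0$. Putting $\delta_0=270\,T_{st}^{1/r}$, we obtain

$$W_{st}=\int_0^\infty w(\delta)\,d\delta\le\int_0^\infty\min\{1,(\delta_0/\delta)^{r/3}\}\,d\delta=\frac{r}{r-3}\,\delta_0\le1080\,T_{st}^{1/r}.$$

*Lower bound.* Put $\delta=2^{-15}\varepsilon^{1/r}$. Take a maximal $\sqrt{32\delta}$-separated subset of the ball of radius $1/32$ about the origin of $\mathbb R^{r-1}$. By volume comparison, its size satisfies

$$M\ge(2^{15}\delta)^{-(r-1)/2}.$$

Lift it to the upper unit hemisphere of $\mathbb R^r$, obtaining a set $V$. The diameter of $V$ is at most $1/8$, and distinct points of $V\cup(-V)$ have squared distance at least $32\delta$.

Let $L=3/8+m-\delta$. Class 1 is uniform on $\{\pm v/8:v\in V\}$ and class 2 is uniform on $\{Lv:v\in V\}$, with $N=2M$. The configuration has diameter at most one. The least distance between the classes is $d_0=L-1/8=1/4+m-\delta$.

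An anchor in class 2 has $a\le1/8$ and $b\ge d_0$, so its loss is zero. For an anchor $e/8$ in class 1,

$$G=\big[\delta-(\tfrac14-a)-(b-d_0)\big]_+,$$

and both subtracted terms are nonnegative. If the positive is not $-e/8$, then

$$a\le\tfrac18\sqrt{4-32\delta}\le\tfrac14-\delta.$$

If the negative is $Lv$ with $v\ne e$, then

$$b^2=d_0^2+\tfrac L8|e-v|^2\ge d_0^2+4L\delta\ge(d_0+\delta)^2.$$

Thus the only triplets with positive loss are $(v/8,-v/8,Lv)$ for $v\in V$, and each has loss $\delta$. Consequently

$$T=\frac\delta{8M^2}\le(2^{15}\delta)^r=\varepsilon.$$

Now choose $v\in V$ uniformly. Split class 1 equally between $v/8$ and $-v/8$, and put class 2 at $Lv$. This random configuration has triplet loss $\delta/8$, and its mean is the original configuration. Eq. (2) gives $U\ge\delta/8=2^{-18}\varepsilon^{1/r}$. $\blacksquare$

### E. Discussions

The factor $2^k$ in Proposition 2 disappears once pairwise terms are allowed. Consider the binary error loss, and fix classes $s\ne t$. Let $e(x)$ be the mean loss of the anchor $x$. Let $j(x)$ be the least integer $j\ge1$ with $\mu_s\{h:|x-h|\ge j\}\le\sqrt{e(x)}$. Every triplet satisfies

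$$G\le\mathbf 1\{a\ge j(x)\}+\mathbf 1\{b\le j(x)+m-2\}.$$

Given $x$, the first term has mean at most $\sqrt{e(x)}$. The event $a\ge j(x)-1$ has probability that is positive and at least $\sqrt{e(x)}$. Together with the event in the second term, it forces a violation. By independence, the second term also has mean at most $\sqrt{e(x)}$.

Averaging gives a pairwise upper bound whose value at $\mu$ is at most $2\sqrt{T(\mu)}$, for every code length. The exponential dependence on $r$ is therefore a cost of using one term per instance.
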